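# On Phase-only Reconstruction of Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a convex body in $\mathbb R^d$ is determined, among all convex bodies, by the phase of the Fourier transform of its indicator function. This holds for every $d\ge2$, with no assumption of smoothness, curvature or asymmetry. The corresponding statement for the magnitude is known to fail for $d\ge4$, even up to translation and reflection.

More generally, let $f$ vanish outside a convex body $K$, be Lipschitz on $K$, and have positive real part on $\partial K$. We show that the compactly supported signals with the same Fourier phase as $f$ have as convex supports exactly the sets $K+Z$, where $Z$ is compact, convex and origin-symmetric. The phases outside any ball suffice. Consequently, the outline of such a signal is identifiable under an unknown blur with positive Fourier transform. On a class of convex bodies with fixed inner and outer radius bounds, finitely many phases give any prescribed accuracy, although our upper bound on their number is not explicit.

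## 1 Introduction

Let $f$ be a compactly supported signal on $\mathbb R^d$, $d\ge2$, with Fourier transform
$$\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx .$$
Write $\operatorname{sign}(z)=z/|z|$ for $z\ne0$ and $\operatorname{sign}(0)=0$. Phase-only reconstruction asks what can be recovered from $\operatorname{sign}(\hat f)$. We study whether it determines the shape of an object, that is, a set $K$ when $f=1_K$.

The subject rests on the observation, documented by Oppenheim and Lim [18], that the outlines in an image survive when its Fourier magnitude is discarded. A main application is blind deconvolution, since a blur with positive Fourier transform leaves the phase unchanged. Hayes, Lim and Oppenheim [11] and Hayes [10] proved uniqueness for finite sequences of known support whose $z$-transform has no symmetric factor. Sanz and Huang [19] studied continuous signals through the factorization of entire functions. Levi and Stark [15] and Urieli et al. [21] developed projection algorithms, and [21] reports good performance on geometric images and poor performance on symmetric ones. Chen and Ng [7] characterized the recoverable vectors for an arbitrary measurement matrix by a rank condition. They showed that this condition fails for symmetric signals under Fourier sampling.

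These results do not decide whether the phase determines a shape. They leave out discs, boxes and all other symmetric objects. For the remaining objects they require information about the factors of $\widehat{1_K}$, which is very hard to obtain [6, Problem 3].

The analogous question for the magnitude is Matheron's covariogram problem: does $|\widehat{1_K}|$ determine a convex body up to translation and reflection? The answer is yes in the plane [3] and no for $d\ge4$ [4]. A solution for $d=3$ was recently announced in [17].

The closest earlier work comes from that literature. Kobayashi [13] and Bianchi [6] found the asymptotic zeros of $\widehat{1_K}$ for sufficiently smooth bodies of positive curvature. Uniqueness from the phase within that class can be read off from their formula. Bianchi [5,6] also studied the cross covariogram $x\mapsto|K\cap(L+x)|$ of polygons and of smooth planar bodies. Equality of phases makes this function even, but evenness alone says nothing when both bodies are origin-symmetric. For a general convex body no such asymptotic formula is available.

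We prove that, for arbitrary convex bodies $K,L\subset\mathbb R^d$,
$$\operatorname{sign}(\widehat{1_K})=\operatorname{sign}(\widehat{1_L})\quad\Longrightarrow\quad K=L$$
(Theorem 2). This includes origin-symmetric bodies, whose phase is one bit per frequency. It follows from Theorem 1, which allows Lipschitz gray levels with a jump at the boundary and places no assumption on the competing signal except compact support.

The starting point is a remark in [7]: a vanishing phase measurement is in fact a linear measurement. On a line, the phase fixes every zero of $\hat f$ that is not cancelled by a conjugate zero. We find lines, in $d$ independent directions, on which almost all zeros are of this kind. A rigidity property of plurisubharmonic functions then carries this information to all of $\mathbb C^d$.

Section 2 estimates the high-frequency energy of the signal. Section 3 selects the lines and counts zeros on them. Section 4 proves the uniqueness theorems, and Section 5 treats finitely many measurements. Section 6 lists open questions.

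### 1.1 Preliminaries

A convex body $K$ is a compact convex set with nonempty interior. Its support function is $h(y)=\max_{x\in K}x\cdot y$. A point $x\in\partial K$ is *regular* if it has a unique outer unit normal $\nu(x)$, which we call a *regular normal*. Almost every boundary point is regular with respect to surface measure $dS$, and the regular normals span $\mathbb R^d$ [20]. We write $|A|$ for Lebesgue measure. Define
$$\mathbb S(K)=\{\varphi1_K:\ \varphi:K\to\mathbb C\text{ is Lipschitz and }\operatorname{Re}\varphi>0\text{ on }\partial K\}.$$

For a nonzero compactly supported complex measure $g$, its *convex support* $K_g$ is the convex hull of its support. We denote the support function of $K_g$ by $h_g$. The transform $\hat g$ is entire, and $|\hat g(\zeta)|\le\|g\|e^{h_g(\operatorname{Im}\zeta)}$. We abbreviate plurisubharmonic to psh and use the following standard facts.

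**(F1)** A sequence of nonnegative psh functions $p_k$ on $\mathbb C^d$ that is locally uniformly bounded has a subsequence converging in $L^1_{loc}$ to a psh function $p$. Along it, $\limsup p_k(\zeta_k)\le p(\zeta)$ whenever $\zeta_k\to\zeta$ [12, Theorem 4.1.9].

**(F2)** $R^{-1}\log|\hat g(R\zeta)|\to h_g(\operatorname{Im}\zeta)$ in $L^1_{loc}(\mathbb C^d)$ as $R\to\infty$ [12, §§16.2–16.3].

**(F3)** Let $F$ be the transform of an integrable function on $\mathbb R$ with convex support $[-\sigma,\sigma]$, and let $F(0)\neq0$. Then $F(z)=F(0)\lim_{T\to\infty}\prod_{|z_j|\le T}(1-z/z_j)$, where the $z_j$ are its zeros [16, Lecture 17]. Zeros are always counted with multiplicity.

**(F4)** Every meromorphic function on $\mathbb C^d$ is a quotient of two entire functions whose germs are coprime at every point. Their common zero set has dimension at most $d-2$ [9, Chapter VIII].

**(F5)** A convex body $D$ satisfies $|D-D|\le4^d|D|$ (Rogers–Shephard). An origin-symmetric convex body $M$ and its polar satisfy $|M||M^\circ|\ge c_d>0$, by John's theorem [20].

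In Sections 2 and 3 we fix $f=\varphi1_K\in\mathbb S(K)$ and assume $0\in\operatorname{int}K$. Positive constants $c,C$ may depend on $f$ and on fixed auxiliary data, but not on $R$.

## 2 High-frequency Energy

In this section we show that, on average over $u$, the energy of $\hat f$ in direction $u$ comes from the two supporting hyperplanes orthogonal to $u$. We also show that the caps cut off near these hyperplanes are large enough to account for this energy.

### 2.1 Upper Bounds

For $u\in S^{d-1}$ and $\xi\ne0$ put
$$\chi_u(x)=\big(h(u)-u\cdot x\big)\big(h(-u)+u\cdot x\big),\qquad E(\xi)=\int\chi_{\xi/|\xi|}(x)f(x)e^{-ix\cdot\xi}\,dx .$$
We can write $\chi_u(x)=\sum_{|\alpha|\le2}c_\alpha(u)x^\alpha$ with continuous coefficients $c_\alpha$.

**Lemma 1.** *If $\psi$ is Lipschitz on $K$, then $\int_{|\xi|\ge R}|\widehat{\psi1_K}|^2\le C/R$ for all $R>0$. The same bound holds for $E$.*

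**Proof:** Since $|K\triangle(K+a)|\le C|a|$, we have $\|(\psi1_K)(\cdot+a)-\psi1_K\|_2^2\le C|a|$. Apply Plancherel's theorem and average over $|a|\le1/R$. The average of $|e^{ia\cdot\xi}-1|^2$ is bounded below for $|\xi|\ge R$, which gives the first claim. The second follows from $E(\xi)=\sum_\alpha c_\alpha(\xi/|\xi|)\widehat{x^\alpha f}(\xi)$. □

The next proof uses an asymptotic formula of Agmon–Hörmander type [1]. We derive it because $\partial K$ need not be smooth.

**Lemma 2.** *$R\int_{R\le|\xi|\le2R}|E(\xi)|^2d\xi\to0$ as $R\to\infty$.*

**Proof:** Take finitely many $a_\alpha\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and bounded Lipschitz functions $\psi_\alpha$ on $\mathbb R^d$. We claim that
$$\lim_{R\to\infty}R\int\Big|\sum_\alpha a_\alpha(\xi/R)\widehat{\psi_\alpha1_K}(\xi)\Big|^2d\xi=(2\pi)^{d-1}\int_{\partial K}\int_{\mathbb R}\Big|\sum_\alpha a_\alpha(t\nu(x))\psi_\alpha(x)\Big|^2\frac{dt}{t^2}\,dS(x).\tag{1}$$

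Let $\hat k_\alpha=a_\alpha$, so that $k_\alpha$ is a Schwartz function with integral zero. The sum on the left of (1) is the transform of $\sum_\alpha\int k_\alpha(y)(\psi_\alpha1_K)(x-y/R)\,dy$. Up to an error of $L^2$ norm $O(1/R)$, this function equals
$$T_R(x)=\sum_\alpha\psi_\alpha(x)\int k_\alpha(y)1_K(x-y/R)\,dy .$$
Since $\int k_\alpha=0$, we have $|T_R(x)|\le C(1+R\operatorname{dist}(x,\partial K))^{-d-1}$.

Use the coordinates $x=(1+s/R)x_0$, with $x_0\in\partial K$ and $s>-R$. Then
$$dx=R^{-1}(1+s/R)^{d-1}\,(x_0\cdot\nu(x_0))\,ds\,dS(x_0),\qquad R\operatorname{dist}(x,\partial K)\ge c|s|.$$
If $x_0$ is regular with normal $\nu$, then $1_K(x-y/R)$ tends, for almost every $y$, to the indicator of $\{y\cdot\nu>s\,x_0\cdot\nu\}$. Dominated convergence gives
$$R\|T_R\|_2^2\to\int_{\partial K}\int_{\mathbb R}\Big|\sum_\alpha\psi_\alpha(x_0)\int_{y\cdot\nu>\tau}k_\alpha(y)\,dy\Big|^2d\tau\,dS(x_0).$$
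The function $\tau\mapsto\int_{y\cdot\nu>\tau}k_\alpha$ has transform $i\,a_\alpha(t\nu)/t$. Plancherel's theorem now gives (1).

By Lemma 1 and uniform approximation, (1) also holds for continuous $a_\alpha$ with compact support in $\mathbb R^d\setminus\{0\}$. Take $\psi_\alpha=x^\alpha\varphi$ on $K$ and $a_\alpha(\xi)=\eta(|\xi|)c_\alpha(\xi/|\xi|)$, where $\eta\in C_c(0,\infty)$ equals $1$ on $[1,2]$. The right side of (1) vanishes, because $\chi_{\pm\nu(x)}(x)=0$. □

### 2.2 Lower Bounds

We measure the caps of $K$ by
$$\Lambda(y)=\int_Ke^{x\cdot y-h(y)}\,dx .$$
For all sufficiently large $|y|$,
$$\Big|\int f(x)e^{x\cdot y-h(y)}dx\Big|\ge c\Lambda(y)\ge c'|y|^{-d}.\tag{2}$$
For the second inequality, integrate over the copy of $K$ shrunk by the factor $1/|y|$ towards a maximizer of $x\cdot y$. For the first, note that $\operatorname{Re}\varphi$ has a positive lower bound within some distance $\delta$ of $\partial K$, while the rest of $K$ contributes $O(e^{-\delta|y|})$.

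The next proof uses the duality between Macbeath regions and polar bodies, familiar from polytope approximation [2].

**Lemma 3.** *Let $U\subset S^{d-1}$ be an open set containing a regular normal. Then $\int_U\Lambda(Ru)^2du\ge cR^{-d-1}$ for all large $R$.*

**Proof:** For $v\in\operatorname{int}K$ put
$$M_v=(K-v)\cap(v-K),\qquad D_v=(K-v)^\circ=\{y:h(y)-v\cdot y\le1\}.$$
Writing two points of $K$ as $v\pm w$ gives
$$\Lambda(y)^2=2^d\int_K|M_v|\,e^{-2(h(y)-v\cdot y)}\,dv.\tag{3}$$
Since $M_v^\circ=\operatorname{conv}(D_v\cup-D_v)\subset D_v-D_v$, (F5) gives $|M_v||D_v|\ge c$.

Let $x_*$ be a regular point with $\nu(x_*)\in U$, and put $y_*=\nu(x_*)/h(\nu(x_*))$. For $v=(1-s)x$ with $x\in\partial K$ and $0<s<1$,
$$sD_v=\{y:(1-s)(h(y)-x\cdot y)+s\,h(y)\le s\}.$$
Both terms on the left of the inequality are nonnegative. So these sets are uniformly bounded, and as $(x,s)\to(x_*,0)$ their limit points satisfy $h(y)=x_*\cdot y\le1$. By regularity, such points lie in the segment $[0,y_*]$. Moreover, $sD_v$ contains $y_x=\nu/h(\nu)$ for any outer unit normal $\nu$ at $x$, and $y_x\to y_*$.

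Consider $D_v'=\frac3{4s}y_x+\frac14D_v$, a subset of $D_v$ of volume $4^{-d}|D_v|$. For $x$ in a fixed small neighbourhood of $x_*$ and $s$ small, every $y\in D'_v$ satisfies $y/|y|\in U$ and $|y_*|/2\le s|y|\le2|y_*|$. If also $|y_*|/(4R)\le s\le|y_*|/(2R)$, then
$$D_v'\subset A_R:=\{\rho u:u\in U,\ R\le\rho\le8R\}.$$
The corresponding points $v$ fill a set of volume at least $c/R$. Hence (3) gives $\int_{A_R}\Lambda^2\ge c/R$. Finally, $\Lambda(\rho u)$ is nonincreasing in $\rho$, so $\int_{A_R}\Lambda^2\le(8R)^d\int_U\Lambda(Ru)^2du$. □

## 3 Zeros Detected by the Phase

In this section we assume in addition that $\hat f(0)\ne0$. For $u\in S^{d-1}$ define
$$\sigma(u)=\tfrac12\big(h(u)+h(-u)\big),\qquad F_u(z)=e^{iz(h(u)-h(-u))/2}\hat f(zu).$$
The half-width $\sigma$ is bounded above and below by positive constants. We have $F_{-u}(z)=F_u(-z)$ and
$$e^{i\sigma z}F_u(z)=\int f(x)e^{iz(h(u)-u\cdot x)}dx.\tag{4}$$
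The function (4) is bounded by $\|f\|_1$ in the upper half-plane, and (2) bounds it from below at $z=iR$. Applying this to $\pm u$ shows that $F_u$ is the transform of a function with convex support exactly $[-\sigma,\sigma]$. Thus (F3) applies to $F_u$.

Put $E_u=F_u''+\sigma^2F_u$. Then $|E_u(\rho)|=|E(\rho u)|$ for real $\rho\ne0$, and integration by parts gives
$$F_u(\rho+\pi/\sigma)+F_u(\rho)=\frac1\sigma\int_0^{\pi/\sigma}E_u(\rho+t)\sin(\sigma t)\,dt.\tag{5}$$
We first find lines on which the phase is almost reversed by most steps of length $\pi/\sigma$.

**Lemma 4.** *Let $U$ be as in Lemma 3, and let $U'\subset U$ have full measure in $U$. For large $R$ one can choose $u_R\in U'$ such that $F=F_{u_R}$ and $\sigma=\sigma(u_R)$ satisfy, for all fixed $\lambda,\varepsilon>0$,*
$$\big|\{\rho\in[-\lambda R,\lambda R]:\ |F(\rho+\pi/\sigma)+F(\rho)|>\varepsilon|F(\rho)|\}\big|=o(R).$$

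**Proof:** Let $d\omega_R=\frac{R\,d\rho}{\pi(\rho^2+R^2)}$ be harmonic measure at $iR$, and let $w_R(\rho)=\big(\frac{\rho^2}{\rho^2+R^2}\big)^d$. Put
$$I_R(u)=\int|F_u|^2w_R\,d\omega_R,\qquad J_R(u)=\int|E_u|^2w_R\,d\omega_R .$$
Integrate over $u\in S^{d-1}$ and split into the shells $2^jR\le|\rho|\le2^{j+1}R$, $j\in\mathbb Z$. By Lemma 1, the $j$th shell contributes at most $C2^{-|j|}R^{-d-1}$ to either integral. By Lemma 2, each fixed shell contributes $o(R^{-d-1})$ to the second. So there are positive numbers $\varepsilon_R\to0$ with
$$\int_{S^{d-1}}\big(I_R+\varepsilon_R^{-1}J_R\big)\,du\le CR^{-d-1}.$$
Comparing with Lemma 3, we can choose $u_R\in U'$ so that
$$I_R(u_R)+\varepsilon_R^{-1}J_R(u_R)\le C\Lambda_R^2,\qquad\text{where }\Lambda_R=\Lambda(Ru_R).\tag{6}$$

Next we show that $|F|$ is rarely much smaller than $\Lambda_R$. The function
$$\Phi(z)=\Lambda_R^{-1}\Big(\frac z{z+iR}\Big)^de^{i\sigma z}F(z)$$
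is bounded and holomorphic in the upper half-plane. By (2) and (4), $|\Phi(iR)|\ge c$. By (6), $\int|\Phi|^2d\omega_R\le C$. Since $\log|\Phi(iR)|\le\int\log|\Phi|\,d\omega_R$, it follows that $\int\log^+(1/|\Phi|)\,d\omega_R\le C$. On the real line $|F|\ge\Lambda_R|\Phi|$. Hence, for $0<\eta<1$,
$$\big|\{|\rho|\le\lambda R:|F(\rho)|<\eta\Lambda_R\}\big|\le\frac{C_\lambda R}{\log(1/\eta)}.\tag{7}$$

On the other hand, (5) and (6) give, for fixed $\delta>0$ and large $R$,
$$\int_{\delta R\le|\rho|\le\lambda R}|F(\rho+\pi/\sigma)+F(\rho)|^2d\rho\le C_{\delta,\lambda}\,\varepsilon_R R\,\Lambda_R^2 .$$
In this range, therefore, $|F(\rho+\pi/\sigma)+F(\rho)|\le\varepsilon\eta\Lambda_R$ outside a set of measure $o(R)$. By (7), the set in the lemma has measure at most $2\delta R+C_\lambda R/\log(1/\eta)+o(R)$. Since $\delta$ and $\eta$ are arbitrary, the result follows. □

Fix $r>0$. Call a multiset $\mathcal P\subset\mathbb C$ *paired* if it is invariant under conjugation and its real points outside $[-r,r]$ have even multiplicity. Paired zeros do not move the phase outside $[-r,r]$. The next lemma says that on our lines the other zeros already have the full density $\sigma/\pi$. It is related to the Sturm–Hurwitz principle that a spectral gap forces oscillation [8].

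**Lemma 5.** *Let $u_R$ be given by Lemma 4. Split the zeros of $F_{u_R}$ into a paired multiset $\mathcal P_R$ and a remainder $\mathcal Q_R$. Then, for every fixed $\lambda>0$,*
$$\sum_{z\in\mathcal Q_R}\log^+\frac{\lambda R}{|z|}\ \ge\ \frac{2\sigma(u_R)}\pi\lambda R-o(R).$$

**Proof:** To a point $z=a+ib$ attach a measure $\mu_z$ of mass $\pi$ on $\mathbb R$, namely $\frac{|b|\,d\rho}{(\rho-a)^2+b^2}$ if $b\ne0$ and $\pi\delta_a$ if $b=0$. Let $\mu=\sum_{z\in\mathcal Q_R}\mu_z$.

Suppose that $[\rho,\rho']$ is disjoint from $[-r,r]$ and that $F=F_{u_R}$ does not vanish at its endpoints. By (F3),
$$\frac{F(\rho')}{F(\rho)}=\lim_{T\to\infty}\prod_{|z|\le T}\frac{\rho'-z}{\rho-z}.$$
The factors from $\mathcal P_R$ have a positive product. Each other factor has an argument of absolute value $\mu_z([\rho,\rho'])$. So the angle between $F(\rho)$ and $F(\rho')$ is at most $\mu([\rho,\rho'])$.

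Fix $t>0$, take $\rho'=\rho+\pi/\sigma$, and integrate over $-tR\le\rho\le tR-\pi/\sigma$. By Lemma 4, the integral of the angle is $2\pi tR-o(R)$. Therefore
$$\mu([-tR,tR])\ge2\sigma tR-o(R).\tag{8}$$

We now discard the distant zeros. By (2), the function (4) has modulus at least $cR^{-d}$ at $iR$. Dividing it by its Blaschke factors gives
$$cR^{-d}\le\|f\|_1\prod_{F(z)=0,\ \operatorname{Im}z>0}\Big|\frac{iR-z}{iR-\bar z}\Big|.$$
The square of each factor is $1-4R\operatorname{Im}z/|iR-\bar z|^2$. Taking logarithms, and doing the same for $-u_R$, we obtain
$$\sum_{F(z)=0}\frac{R|\operatorname{Im}z|}{(R+|z|)^2}\le C\log R.$$
If $t'>t$ and $|z|>t'R$, then $\mu_z([-tR,tR])\le C_{t,t'}R|\operatorname{Im}z|/(R+|z|)^2$. These zeros thus contribute $O(\log R)$ to (8).

Let $n_R(T)$ count the points of $\mathcal Q_R$ with $|z|\le T$. We have shown that $\pi n_R(t'R)\ge2\sigma tR-o(R)$ whenever $t<t'$. Hence $n_R(tR)\ge2\sigma tR/\pi-o(R)$ for every fixed $t>0$. The sum in the lemma equals $\int_0^\lambda n_R(tR)\,dt/t$, so Fatou's lemma completes the proof. □

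## 4 Shape Recovery

Call an open cone $\Gamma=-\Gamma\subset\mathbb R^d\setminus\{0\}$ *admissible* for $K$ if it contains $d$ linearly independent regular normals of $K$. The cone $\mathbb R^d\setminus\{0\}$ is always admissible. If $\partial K$ is $C^1$, then every nonempty symmetric open cone is admissible. Write $\Gamma_r=\{\xi\in\Gamma:|\xi|>r\}$.

**Theorem 1.** *Let $f\in\mathbb S(K)$, let $\Gamma$ be admissible for $K$, and let $r\ge0$. Suppose that a nonzero compactly supported complex measure $g$ satisfies*
$$\operatorname{sign}(\hat g)=\operatorname{sign}(\hat f)\quad\text{almost everywhere on }\Gamma_r.\tag{9}$$
*Then $K_g=K+Z$ for some compact convex set $Z=-Z$. In particular, $K\subset K_g$. Conversely, every nonempty compact convex $Z=-Z$ arises from some such $g$.*

By continuity and analyticity, (9) is equivalent to $\hat f\,\overline{\hat g}\ge0$ on $\Gamma_r$.

We need one more lemma to pass from lines to the whole space. An entire function of exponential type can be constant on the coordinate axes and still have many zeros, as $\cos\sqrt{\zeta_1\zeta_2}$ shows. The lemma excludes such behaviour for factors of a Fourier transform. Its last step is a convexity argument from Lelong's theory of growth [14].

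**Lemma 6.** *Let $p,q\ge0$ be psh on $\mathbb C^d$, and suppose that $H=p+q$ is Lipschitz with $H(0)=0$. If $p$ vanishes on a complex line $\mathbb Cu$, then $p(a+zu)=p(a)$ for all $a\in\mathbb C^d$ and $z\in\mathbb C$.*

**Proof:** Let $\eta$ be a smooth radial probability density supported in the unit ball of $\mathbb C^d$, and let $\eta_\tau$ be its dilation to radius $\tau$. Put $e_\tau=p*\eta_\tau-p$. The mean value inequalities for $p$ and $q$ give
$$0\le e_\tau\le H*\eta_\tau-H\le C\tau .$$
Hence
$$p*\eta_{2\tau}-p*\eta_\tau=e_{2\tau}*\eta_\tau-e_\tau*\eta_{2\tau}$$
has gradient bounded independently of $\tau$. Since $0\le p(\zeta)\le C|\zeta|$, we also have $|\nabla(p*\eta_\tau)(\zeta)|\le C$ for $|\zeta|\le\tau$.

Take $|u|=1$ and $a\ne0$, and sum over the dyadic scales $\tau$ between $|a|$ and $|a|+|z|$. This gives
$$p(a+zu)=p(a+zu)-p(zu)\le C|a|\log\big(2+|z|/|a|\big).\tag{10}$$

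Now fix $a$ and put
$$S(s,t)=\max\{p(wa+zu):|w|\le e^s,\ |z|\le e^t\}.$$
By the three circles theorem for psh functions, $S$ is convex on $\mathbb R^2$. Thus $S(0,t)\le\frac12S(s,2t)+\frac12S(-s,0)$, and (10) yields
$$\limsup_{t\to\infty}S(0,t)/t\le C|a|e^s .$$
Let $s\to-\infty$. The function $S(0,\cdot)$ is convex, nondecreasing and $o(t)$, so it is constant. Therefore the subharmonic function $z\mapsto p(a+zu)$ is bounded above on $\mathbb C$, and hence constant. □

**Proof of Theorem 1:** For the converse, let $\kappa$ be a symmetric probability measure with support $Z$, and take $g=f*(2\delta_0+\kappa)$. Since $2+\hat\kappa\ge1$, the phases agree, and $K_g=K+Z$ by (F2). We prove the main assertion in four steps.

*Step 1: normalization.* Translate $f$ and $g$ together so that $0\in\operatorname{int}K$. Choose open spherical caps $U_1,\dots,U_d$ around $d$ independent regular normals, with closures in $\Gamma$. Make them so small that any choice of one vector from each closure is a basis.

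Multiply $f$ and $g$ by $e^{-ix\cdot\xi_0}$, with $\xi_0$ small, to obtain $\hat f(0)\hat g(0)\ne0$. This keeps $f$ in $\mathbb S(K)$ and does not change the supports. After increasing $r$ we have
$$\hat f(\rho u)\,\overline{\hat g(\rho u)}\ge0\qquad\text{for }u\in U_1\cup\dots\cup U_d,\ \rho\in\mathbb R,\ |\rho|>r.\tag{11}$$

*Step 2: factorization.* By (F4), write $\hat g/\hat f=P_1/P$ with $P_1$ and $P$ coprime. Then $\hat f=PQ$ and $\hat g=P_1Q$ for an entire function $Q$. None of the three factors vanishes at $0$.

Let $X=\{P=P_1=0\}$. The cone $\mathbb C\cdot X$ is a holomorphic image of an analytic set of dimension at most $d-1$. It is therefore covered by countably many complex submanifolds of dimension at most $d-1$. Each of these lies locally in the zero set of a nonzero holomorphic function, and so meets $\mathbb R^d$ in a null set. It follows that
$$U_j'=\{u\in U_j:\mathbb Cu\cap X=\emptyset\}$$
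has full measure in $U_j$.

For $u\in U_j'$, the zeros of $z\mapsto P(zu)$ are exactly the poles of $z\mapsto\hat g(zu)/\hat f(zu)$, with the same orders. By (11), this meromorphic function is nonnegative on $\mathbb R\setminus[-r,r]$, away from its poles. Hence the zeros of $z\mapsto P(zu)$ are paired.

*Step 3: the zeros of $P$ have density zero.* Define
$$p_R(\zeta)=\frac1{2\pi R}\int_0^{2\pi}\log\Big|\frac{P(Re^{i\theta}\zeta)}{P(0)}\Big|\,d\theta,$$
and define $q_R$ in the same way from $Q$. Both functions are psh, nonnegative and invariant under $\zeta\mapsto e^{i\theta}\zeta$. Put
$$H(\zeta)=\frac1{2\pi}\int_0^{2\pi}h\big(\operatorname{Im}(e^{i\theta}\zeta)\big)\,d\theta .$$
Then $p_R+q_R\le H+C/R$, and $p_R+q_R\to H$ in $L^1_{loc}$ by (F2). The function $H$ is convex and Lipschitz. For $u\in S^{d-1}$ and $\lambda\ge0$ it satisfies $H(\lambda u)=2\sigma(u)\lambda/\pi$.

Take any sequence $R\to\infty$. By (F1) we may pass to a subsequence along which $p_R\to p$ and $q_R\to q$, with $p,q\ge0$ psh. The identity $p+q=H$ holds almost everywhere, and hence everywhere because both sides are subharmonic.

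Fix $j$ and choose $u_R\in U_j'$ by Lemma 4. Passing to a further subsequence, assume $u_R\to u_j\in\overline{U_j}$. By Jensen's formula, Step 2 and Lemma 5,
$$q_R(\lambda u_R)=\frac1R\sum_{Q(zu_R)=0}\log^+\frac{\lambda R}{|z|}\ge H(\lambda u_R)-o(1)$$
for every $\lambda>0$. Now (F1) gives $q(\lambda u_j)\ge H(\lambda u_j)$, so $p(\lambda u_j)=0$. By rotation invariance, $p$ vanishes on $\mathbb Cu_j$.

The vectors $u_1,\dots,u_d$ span $\mathbb C^d$. By Lemma 6, $p$ is constant, so $p=0$. Since the sequence was arbitrary, $p_R\to0$ in $L^1_{loc}$.

*Step 4: comparison of the supports.* Let $v_R(\zeta)=R^{-1}\log|P(R\zeta)/P(0)|$. This function is psh and vanishes at $0$. Its mean over a ball centred at $0$ equals the mean of $p_R$, and so tends to zero. By Jensen's formula in $\mathbb R^{2d}$, the mass of $\Delta v_R$ on every ball tends to zero. The complex Hessian of $v_R$ is positive semidefinite and is controlled by its trace, so it also tends to zero in the sense of distributions.

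Put $k=h_g-h$. By (F2),
$$R^{-1}\log|P_1(R\zeta)|-v_R(\zeta)\longrightarrow k(\operatorname{Im}\zeta)\qquad\text{in }L^1_{loc}.$$
The first term is psh, so $k(\operatorname{Im}\zeta)$ has a positive semidefinite complex Hessian. This means that $k$ is convex. Being positively homogeneous, $k$ is the support function of a compact convex set $Z$, and $K_g=K+Z$.

Finally, $\hat f\,\overline{\hat g}$ is real on an open subset of $\mathbb R^d$. By analytic continuation,
$$\hat f(\zeta)\overline{\hat g(\bar\zeta)}=\overline{\hat f(\bar\zeta)}\,\hat g(\zeta)\qquad\text{on }\mathbb C^d .$$
Applying (F2) to both sides gives $h(y)+h_g(-y)=h(-y)+h_g(y)$. Thus $k$ is even and $Z=-Z$. □

**Theorem 2.** *Let $K,L\subset\mathbb R^d$ be convex bodies, and let $f\in\mathbb S(K)$ and $g\in\mathbb S(L)$. Suppose that $\operatorname{sign}(\hat f)=\operatorname{sign}(\hat g)$ almost everywhere outside some ball, or merely on $\Gamma_r$ for a cone $\Gamma$ admissible for both bodies. Then $K=L$.*

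*In particular, every convex body is determined, among all convex bodies, by the Fourier phase of its indicator function.*

**Proof:** The convex supports of $f$ and $g$ are $K$ and $L$. Theorem 1 gives $K\subset L$, and exchanging the roles of $f$ and $g$ gives $L\subset K$. □

**Remark 1.** The transform of $x\mapsto|K\cap(L+x)|$ is $\widehat{1_K}\,\overline{\widehat{1_L}}$. So the cross covariogram of two convex bodies is positive definite if and only if the bodies coincide.

**Remark 2.** Suppose that $\kappa*f=\kappa'*g$, where $f\in\mathbb S(K)$, $g\in\mathbb S(L)$, and $\kappa,\kappa'$ are finite measures whose transforms are positive almost everywhere. Then $K=L$ by Theorem 2. Thus the outline is identifiable in blind deconvolution with no parametric model for the blur and no bound on its support.

The algorithms of [11,15] take the support as an input. For $f\in\mathbb S(K)$, Theorem 1 shows that its convex hull is already contained in the data. Indeed, $K$ is the smallest convex set carrying a nonzero signal with the observed phase.

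**Remark 3.** The following examples mark the limits of the theorems. Here $B$ is the unit ball.

- *The jump at the boundary cannot be dropped.* The Lipschitz function $1_B*1_B$ and all its dilates have phase $1$ almost everywhere.
- *Interior jumps cannot be allowed.* Let $K=[-1,1]^d$ and $a=e_1/2$. The function $1_K*(\delta_{-a}+3\delta_0+\delta_a)$ is piecewise constant and at least $1$ on a larger box, and it has the phase of $1_K$.
- *The gray levels need not be determined.* Let $w=(1-|x|^2)^21_B$. Then $(\Delta-1)w$ and $(\Delta-2)w$ belong to $\mathbb S(B)$ and have the same phase, but they are not proportional.
- *The phase modulo $\pi$ is not enough.* It is the same almost everywhere for all origin-symmetric bodies.

## 5 Measurement Number

Chen and Ng [7] found that symmetric signals are not exactly recovered from the finite Fourier samples that they consider. The same happens here: slightly dilating a ball does not change its phase at finitely many frequencies where its transform is nonzero. However, the ambiguity can be made uniformly small.

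Fix $0<a<b$. Let $\mathcal K$ be the class of convex bodies that lie in $bB$ and contain a ball of radius $a$, with the Hausdorff distance $d_H$. Let $m(\varepsilon)$ be the least number of frequencies with the following property: any $K,L\in\mathcal K$ whose phases agree at these frequencies satisfy $d_H(K,L)<\varepsilon$.

**Theorem 3.** *For every $\varepsilon>0$ there are finitely many frequencies $\xi_1,\dots,\xi_m$ and a number $\delta>0$ such that, for all $K,L\in\mathcal K$,*
$$\max_j\big|\operatorname{sign}(\widehat{1_K}(\xi_j))-\operatorname{sign}(\widehat{1_L}(\xi_j))\big|\le\delta\quad\Longrightarrow\quad d_H(K,L)<\varepsilon .$$
*In particular, $m(\varepsilon)<\infty$. For small $\varepsilon$ we have $m(\varepsilon)\ge c\,\varepsilon^{-(d-1)/2}$, where $c>0$ depends only on $a,b,d$.*

**Proof:** By Blaschke's selection theorem, the pairs in $\mathcal K^2$ with $d_H(K,L)\ge\varepsilon$ form a compact set. For each such pair, Theorem 2 gives a frequency at which both transforms are nonzero and the phases differ. Since $\widehat{1_K}(\xi)$ is continuous in $K$, this difference has a positive lower bound on a neighbourhood of the pair. A finite subcover gives the frequencies and $\delta$.

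For the lower bound, choose $N\ge c\,\varepsilon^{-(d-1)/2}$ disjoint antipodal pairs of caps of height $\varepsilon$ in $bB$. Cutting off an arbitrary selection of these pairs gives $2^N$ origin-symmetric bodies in $\mathcal K$, at mutual distance at least $\varepsilon$. Their phases take values in $\{-1,0,1\}$, so $3^{m(\varepsilon)}\ge2^N$. □

## 6 Conclusion

The Fourier phase distinguishes all convex bodies in $\mathbb R^d$, including the symmetric ones that the classical uniqueness conditions exclude. The magnitude does not do so for $d\ge4$. For signals in $\mathbb S(K)$, the phase identifies $K$ as the smallest convex support consistent with the data.

Three questions remain open here. The first is to find an explicit upper bound for $m(\varepsilon)$, since our proof uses compactness. The second is to classify the convex bodies whose phases agree modulo $\pi$; products with different origin-symmetric factors give examples. The third is to decide whether the phase determines an arbitrary bounded set up to a null set.
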